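# Breaking the 2ⁿ barrier for quadratic programs with uniformly strict complementarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider quadratic programs with $n$ nonnegative variables, linear equations and an arbitrary symmetric Hessian. We measure the strict complementarity of a local minimizer by a ratio $\chi$ of quadratic to geometric means. For each fixed $K$ there is $c>0$ such that the local minimizers with $\chi\le K$ and scales between $2^{-\Lambda}$ and $2^{\Lambda}$ have $O(\Lambda^2(2-c)^n)$ supports. A randomized algorithm, each trial of which solves at most one convex quadratic program, finds all these supports in time $(2-c)^n$ times a polynomial. It solves nonconvex quadratic programs, and convex quadratic programs with a copositive equilibrium constraint, whenever some optimal solution satisfies these bounds. We also construct quadratic forms on the simplex with more than $1.497^n$ strict local minimizers. Whether the restriction on $\chi$ can be removed remains open.

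**Keywords.** Equilibrium constraints, strict complementarity, nonconvex quadratic programming, exact exponential algorithm, number of local minimizers.

## 1. Introduction

The feasible set of a program with linear equilibrium constraints is a union of polyhedra, and its difficulty lies in choosing the right one [10]. Benouahboun and Mansouri [2] asked what is gained when the complementarity is strict. Their problem is

$$(CQPEC)\qquad \min\ \tfrac12x^TGx+d^Tx\quad\text{s.t.}\quad Ax=b,\quad x^TQx=0,\quad x\ge0,$$

with $G$ positive semidefinite and $Q$ symmetric and copositive. Strictness means that $x+Qx>0$ at feasible points.

**Definition 1.** A symmetric matrix $Q$ is *copositive* if $x^TQx\ge0$ for all $x\ge0$.

In [2] the word is used for entrywise nonnegative matrices. In that case the feasible supports are independent sets of a graph, and at most $3^{n/3}$ of them are maximal [13]. Definition 1 is the usual, wider notion, and no such graph is available.

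A polynomial iteration bound is stated in [2], but its assumptions (a) and (c) are incompatible on feasible instances. Assumption (a) gives $w$ with $A^Tw>0$. For every $\beta$, the dual slack $d+Gx+\beta Qx+tA^Tw$ is then nonnegative for large $t$, so $\beta$ is not bounded as (c) requires. Strictness alone cannot give polynomial time either (Remark 1). We show that it does give an exponential saving over the enumeration of all $2^n$ supports.

The feasible points of $(CQPEC)$ minimize $x^TQx$ on the orthant. We therefore study the local minimizers of the general problem

$$(QP)\qquad \min\ f(x)=\tfrac12x^THx+h^Tx\quad\text{s.t.}\quad Bx=g,\quad x\ge0,$$

where $H$ is any symmetric $n\times n$ matrix. A *multiplier* of a feasible point $x$ is a vector $z=Hx+h-B^Ty\ge0$ with $x^Tz=0$. We write $S$ for the support of $x$ and $T$ for its complement.

**Definition 2.** For a positive vector $v$, let $\kappa(v)$ be its quadratic mean divided by its geometric mean. If $x+z>0$, put
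$$\chi(x,z)=\kappa(x_S)^{|S|/n}\,\kappa(z_T)^{|T|/n}.$$
A local minimizer $x$ is *$(K,\Lambda)$-strict* if it has a multiplier $z$ such that $x+z>0$, $\chi(x,z)\le K$, and the quadratic means of $x_S$ and $z_T$ lie in $[2^{-\Lambda},2^{\Lambda}]$. Empty vectors are ignored.

Every strictly complementary pair has finite $\chi$. A bound on $\chi$ is an average condition, and it allows some exponentially small coordinates. The parameter $\Lambda\ge1$ is harmless for rational data of length $L$. If the support determines the pair $(x,z)$, Cramer's rule shows that a polynomial in $L$ suffices.

**Theorem 1.** *For every $K\ge1$ there are constants $c\in(0,1)$ and $C_K$, and a randomized procedure that returns a subset of $\{1,\dots,n\}$, with the following property. For every instance of $(QP)$ and every $(K,\Lambda)$-strict local minimizer $x$, the procedure returns the support of $x$ with probability at least*
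$$\frac{1}{C_K\Lambda^2(2-c)^n}.$$
*In particular, these minimizers have at most $C_K\Lambda^2(2-c)^n$ supports. For rational data the procedure runs in time polynomial in $L$ and $\Lambda$.*

Nothing is assumed about the rank, inertia, sparsity or conditioning of $H$. Local minimality is essential. For $H=-I$, $h=(1,\dots,1)^T$ and no equations, all $2^n$ binary vectors are KKT points with $\chi=1$.

The number of strict local minimizers of a quadratic form on the simplex has been studied since the work of Vickers and Cannings [17], where it counts stable genetic equilibria. The supports form an antichain, which gives the bound $\binom n{\lfloor n/2\rfloor}$. Broom, Cannings and Vickers [5] showed that the maximum has an exponential growth rate, which is at most 2; see also [4]. To our knowledge, the known general upper bounds and exact algorithms improve on $2^n$ by polynomial factors only. The best published lower bound that we know is $15120^{1/24}\approx1.4933$, due to Bomze, Schachinger and Ullrich [3]. Theorem 1 lowers the base below 2 for each fixed $K$, and Section 7 raises the lower bound.

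Two ideas come from earlier work. Proving a counting bound through the success probability of a random decoder follows the coding lemma of Paturi, Pudlák and Zane [14]. The sign symmetry in Lemma 9 is the counting step of the upper bound theorem for polytopes [11, 16]. What we add is a dichotomy for the regularized inverse of the reduced Hessian, which makes these ideas work for every $H$.

Section 2 gives applications and Section 3 the tools. The algorithm is described in Section 4 and analysed in Section 5. Section 6 removes a normalization and completes the proof of Theorem 1. Section 7 contains the lower bound.

## 2. Some applications in mathematical programming

We repeat the procedure $\lceil nC_K\Lambda^2(2-c)^n\rceil$ times. Any given $(K,\Lambda)$-strict support then appears with probability at least $1-e^{-n}$. The data in Corollaries 2 and 3 are rational. Convex quadratic programs are solved exactly in polynomial time [9], for example by an interior point method [12].

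### 2.1. Strict equilibrium constraints

**Corollary 2.** *Fix $K$, and let $Q$ be copositive. Suppose that $(CQPEC)$ has an optimal solution $x^*$ such that the pair $(x^*,Qx^*)$ satisfies the conditions of Definition 2. Then an optimal solution can be found, with probability at least $1-e^{-n}$, in time $(2-c)^n\,\mathrm{poly}(L,\Lambda)$.*

*Proof.* The point $x^*$ minimizes $\frac12x^TQx$ on the orthant, with multiplier $Qx^*$. Apply the procedure to this problem. For each set $S$ returned, minimize the convex objective of $(CQPEC)$ subject to
$$Ax=b,\quad x\ge0,\quad x_T=0,\quad (Qx)_S=0.$$
Every such point is feasible for $(CQPEC)$. For the right set $S$, the point $x^*$ is among them. Return the best point found. □

**Remark 1.** Under the exponential time hypothesis [8], time $2^{o(n)}$ is impossible even for $K=1$. Indeed, 1-in-3 satisfiability [15] is expressed by $u_i+\bar u_i=1$, one equation per clause, and $\sum u_i\bar u_i=0$. At every feasible point, $x+Qx=(1,\dots,1)^T$.

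### 2.2. Nonconvex quadratic programming

**Corollary 3.** *Fix $K$. If $(QP)$ has a $(K,\Lambda)$-strict global minimizer, then a global minimizer can be found, with probability at least $1-e^{-n}$, in time $(2-c)^n\,\mathrm{poly}(L,\Lambda)$.*

*Proof.* For each set $S$ returned, look for a KKT pair with $x_T=0$ and $z_S=0$. This is a linear feasibility problem. Any two KKT pairs satisfy $f(x')-f(x)=\frac12(z^Tx'-z'^Tx)$, so all its solutions have the same value. Return the best point found. □

### 2.3. Perturbed problems

The hypothesis on $\chi$ is typical in the following model. The proof, given in the Annex, is an isolation argument in the style of Beier and Vöcking [1].

**Proposition 4.** *Let $(QP)$ have no equations, let $\|H\|\le1$, and let $u^THu\ge\alpha\|u\|^2$ for all $u\ge0$, with $\alpha>0$. Let the $h_j$ be independent, with densities at most $\phi$ and $\mathbb E\|h\|^2\le n$. For every $\varepsilon>0$ there is $K=K(\alpha,\phi,\varepsilon)$ such that, with probability at least $1-\varepsilon$, every global minimizer is $(K,Kn)$-strict.*

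## 3. Preliminaries

Until Section 6 we fix a local minimizer $x$ with multiplier $z$ and make the following normalization.

**Assumption (N).** The vector $s=x+z$ satisfies $\sum_js_j^2\le n$ and $\prod_js_j\ge(2K)^{-n}$.

The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. The vector $u_X$ is $u$ with its coordinates outside $X$ set to zero. For $0<\alpha<1$, let $\theta(\alpha)$ be the largest power of 2 not exceeding $\exp(-(1+\log 2K)/\alpha)$.

**Lemma 5.** *At most $\alpha n$ indices satisfy $s_j<\theta(\alpha)$.*

*Proof.* Since $\log_+t\le t^2$,
$$\sum_j\log_+(1/s_j)=\sum_j\log_+s_j-\sum_j\log s_j\le n(1+\log2K).$$
Each index in question contributes at least $(1+\log2K)/\alpha$. □

Let $P$ be the orthogonal projector onto $V=\{u:Bu=0,\ u_T=0\}$. As $x$ is a local minimizer, $PHP$ is positive semidefinite. For $\delta>0$ define
$$R_\delta=(PHP+\delta I)^{-1}P,\qquad p_j(\delta)=(R_\delta)_{jj},\qquad r_j(\delta)=\delta\|R_\delta e_j\|^2 .$$
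The matrix $R_\delta$ is positive semidefinite and vanishes outside $S\times S$. It is used only in the analysis. Finally, let
$$\mathcal L=\{(x',z'):\ Bx'=g,\ \ z'=Hx'+h-B^Ty'\text{ for some }y'\}.$$

**Lemma 6.**

*(i) $\|R_\delta\|\le1/\delta$, $\ r_j(\delta)\le p_j(\delta)$, and $r_j(\delta)\le2\big(p_j(\delta/2)-p_j(\delta)\big)$.*

*(ii) There is a linear map $N_\delta$, with values supported on $T$, that has the following property. Let $a$ be supported on $S$, and put $w=R_\delta a$ and $v=N_\delta a$. Then for all $(x',z')\in\mathcal L$, with $\Delta=x'-x$,*
$$a^T\Delta=w^Tz'+v^Tx'+\delta\,w^T\Delta. \tag{1}$$

*Proof.* (i) Diagonalizing $PHP$ on $V$ gives $\|R_\delta\|\le1/\delta$ and $\delta R_\delta^2\preceq R_\delta$. It also gives
$$R_{\delta/2}-R_\delta=\tfrac\delta2R_{\delta/2}R_\delta\succeq\tfrac\delta2R_\delta^2 .$$
Take diagonal entries.

(ii) The vector $a-Hw-\delta w$ is orthogonal to $V$. Hence it equals $B^T\xi+v$ with $v$ supported on $T$, and $(\xi,v)$ can be chosen linearly in $a$. Multiply by $\Delta$. We have $B\Delta=0$ and $v^Tx=0$. Since $Bw=0$ and $w^Tz=0$, we also have $w^TH\Delta=w^T(z'-z)=w^Tz'$. □

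We use a random vector $\sigma$ with independent coordinates, equal to $1$, $-1$, $0$ with probabilities $\delta$, $\delta$, $1-2\delta$. Put
$$J=\{j:\sigma_j=1\},\qquad \bar J=\{j:\sigma_j\ne0\},\qquad \nu=\delta n.$$

**Lemma 7.** *Let $W$ be a fixed matrix vanishing outside $S\times S$, and let $q$ be a fixed vector. Then $\mathbb E\|W\sigma\|^2=2\delta\|W\|_F^2$ and*
$$\mathbb E\,\|(W\sigma-q)_{J\cap S}\|^2\le\delta\sum_{j\in S}(W_{jj}-q_j)^2+2\delta^2\|W\|_F^2 .$$
*For a fixed set $X$, we have $\big||J\cap X|-\delta|X|\big|\le\nu^{2/3}$ with probability at least $1-\nu^{-1/3}$.*

*Proof.* The coordinates of $\sigma$ have mean $0$ and variance $2\delta$. For the second statement, condition the $j$th term on $\sigma_j=1$. The last statement is Chebyshev's inequality. □

## 4. The algorithm

The algorithm guesses the support outside the small random set $J$. It then solves a convex program to obtain information about the support inside $J$.

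Let $C_0$ be a sufficiently large absolute constant. Define, in this order:

- $t_1=\theta(1/1000)$, and $\sqrt\beta$ as the largest power of 2 not exceeding $t_1/C_0$;
- $t_2=\theta(\beta/40)$ and $m=\lceil C_0/\beta\rceil$;
- $M=\lceil m\,(C_02^m/(\beta t_2))^2\rceil$;
- $\ell=\lceil2M/\beta\rceil$ and $\delta_0=2^{-6-\ell}$.

These numbers depend only on $K$. We also use the functions
$$\Phi(x',z')=\delta\|x'\|^2+\|x'_{\bar J}\|^2+\|z'_J\|^2,\qquad \psi(u)=\sum_{k=1}^m\min(1,2^ku/t_2).$$
On $u\ge0$, the function $\psi$ is concave, nondecreasing and has values in $[0,m]$. It satisfies
$$\psi(u/2)\ge\psi(u)-1,\qquad\psi(u)=m\ \text{ if }u\ge t_2/2,\qquad\psi(u)\le2\ \text{ if }u\le2^{-m}t_2. \tag{2}$$

**ALGORITHM**

- **Step 0.** Choose one of the modes 0, I, II uniformly. In mode 0, put each index in $\widehat S$ independently with probability $3/8$, return $\widehat S$ and stop. In mode I, choose $\delta$ uniformly in $\{2^{-6},\dots,2^{-5-\ell}\}$. In mode II, set $\delta=\delta_0$.

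- **Step 1.** Draw $\sigma$. Put each index outside $J$ in $\widehat S$ independently with probability $1/2$. Let $\mathcal P$ be the polyhedron of nonnegative $(x',z')\in\mathcal L$ such that, for every $j\notin J$,
$$z'_j=0\ \text{ if }j\in\widehat S,\qquad x'_j=0\ \text{ if }j\notin\widehat S.$$
If $\mathcal P$ is empty, return the empty set and stop.

- **Step 2 (mode I).** Compute a minimizer $(x',z')$ over $\mathcal P$ of
$$\sigma^Tx'-\tfrac12\sum_{j\in J}\min(x'_j,t_1)+\sqrt\beta\,\Phi(x',z'). \tag{3}$$
Predict that $j\in J$ belongs to the support exactly when $x'_j\ge t_1/2$. Reverse each prediction independently with probability $1/64$, and complete $\widehat S$ accordingly.

- **Step 2 (mode II).** Compute a minimizer $(x',z')$ over $\mathcal P$ of
$$\Phi(x',z')-\sum_{j\in J}\psi(z'_j). \tag{4}$$
Let $U=\{j\in J:z'_j\le2^{-m}t_2\}$. Independently, put each index of $U$ in $\widehat S$ with probability $3/4$, and each index of $J\setminus U$ with probability $1/2$.

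- **Step 3.** Return $\widehat S$.

With auxiliary variables for the minima, (3) and (4) are convex quadratic programs. They are bounded below, so they attain their minimum when $\mathcal P$ is nonempty. The analysis holds for any choice of minimizer.

## 5. Convergence

**Theorem 8.** *There are $c\in(0,1)$ and $a_K>0$, depending only on $K$, such that under (N) the algorithm returns $S$ with probability at least $a_K(2-c)^{-n}$.*

Call an index *soft* if it belongs to
$$\Gamma=\{j\in S:\ p_j(\delta_0)\ge M\}.$$
Mode I succeeds when there are few soft indices, and mode II when there are many. In both lemmas below, $n$ is larger than a constant depending on $K$.

**Lemma 9.** *Suppose that $|S|\ge n/3$ and $|\Gamma|<\beta n$. For at least one of its values of $\delta$, mode I returns $S$ with probability at least $\frac18\,2^{-n}e^{\nu/20}$.*

**Lemma 10.** *Suppose that $|\Gamma|\ge\beta n$. Then mode II returns $S$ with probability at least $\frac14\,2^{-n}e^{\beta\nu/4}$.*

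*Proof of Theorem 8.* If $|S|<n/3$, mode 0 returns $S$ with probability $(3/8)^{|S|}(5/8)^{|T|}\ge1.9^{-n}$. Otherwise one of the two lemmas applies. The right mode and value of $\delta$ are chosen with probability at least $1/(3\ell)$, and $\nu\ge\delta_0n$. Bounded values of $n$ are covered by mode 0 and the constant $a_K$. □

In the proofs of the lemmas, $C$ denotes absolute constants that do not depend on $C_0$. Given $\sigma$, the guess in Step 1 is correct with probability $2^{-(n-|J|)}$. When it is correct, $(x,z)\in\mathcal P$, and every $(x',z')\in\mathcal P$ satisfies
$$x'_{T\setminus J}=0,\qquad z'_{S\setminus J}=0. \tag{5}$$
We write $\Phi_0=\Phi(x,z)$, $\Phi'=\Phi(x',z')$ and $\Delta=x'-x$. By the definition of $\Phi$,
$$\sqrt\delta\,\|\Delta\|,\quad\|\Delta_{\bar J}\|,\quad\|z'_J\|\ \le\ \sqrt{\Phi'}+\sqrt{\Phi_0}. \tag{6}$$
By (N), we have $\delta\|x\|^2\le\nu$, $\mathbb E\|x_{\bar J}\|^2\le2\nu$ and $\mathbb E\|z_J\|^2\le\nu$.

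### Proof of Lemma 9

*Choice of $\delta$.* Let $F=S\setminus\Gamma$. For $j\in F$, sum the last inequality of Lemma 6(i) over the $\ell$ values of $\delta$. The sum telescopes, so $\sum_\delta r_j(\delta)\le2p_j(\delta_0)<2M$. Hence some value of $\delta$ satisfies
$$\sum_{j\in F}r_j(\delta)\le2Mn/\ell\le\beta n.$$
Fix this value.

*The sample on $S$.* Put $a=\sigma_F$, $w=R_\delta a$ and $v=N_\delta a$. Then $w=W\sigma$, where $W$ is $R_\delta$ with its columns outside $F$ set to zero. We have $\|W\|_F^2\le\beta n/\delta$, and the diagonal $q$ of $W$ is nonnegative. By Lemma 7, each of the quantities
$$\delta\|w\|^2,\qquad\|(w-q)_{J\cap S}\|^2,\qquad|\Gamma\cap\bar J| \tag{7}$$
has expectation at most $2\beta\nu$.

The vector $v$ depends only on $\sigma_S$, and it changes sign with $\sigma_S$. Since $\sigma_S$ and $-\sigma_S$ have the same law, the set $T_+=\{i\in T:v_i\ge0\}$ has at least $|T|/2$ elements with probability at least $1/2$.

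Let $E=\{j\in S:x_j<t_1\}$. By Lemma 5, $|E|\le n/1000$. Markov's inequality and Lemma 7 now show that, with probability at least $1/4$, the vector $\sigma_S$ has all of these properties:

- $|T_+|\ge|T|/2$;
- the quantities (7) are at most $C\beta\nu$, and $\|x_{\bar J}\|^2\le C\nu$;
- $|J\cap S|\ge\delta|S|-\nu/200$ and $|J\cap E|\le\nu/500$.

Fix such a $\sigma_S$.

*The sample on $T$.* Since $\delta\le1/64$, the event $J\cap T\subseteq T_+$ has probability at least
$$(1-\delta)^{|T|/2}\ge e^{-0.51\,\delta|T|}.$$
Conditioning on it does not change the law of $\sigma$ on $T_+$. So with conditional probability at least $1/2$ we also have $\|z_J\|^2\le C\nu$ and $|J\cap T|\ge\delta|T|/2-\nu/200$. In particular, $\Phi_0\le C\nu$.

*Decoding.* Assume these events and a correct guess in Step 1. Write $\sigma=a+\sigma_\Gamma+\sigma_T$. By (1) and (5),
$$\sigma^T\Delta=\sum_{i\in J\cap T}(1+v_i)x'_i+\sum_{j\in J\cap S}w_jz'_j+\delta w^T\Delta+\sigma_\Gamma^T\Delta .$$
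Here $v_i\ge0$ on $J\cap T$, and $w_jz'_j\ge(w_j-q_j)z'_j$. The Cauchy–Schwarz inequality, with (6) and the bounds on (7), gives
$$\sum_{i\in J\cap T}x'_i\ \le\ \sigma^T\Delta+C\sqrt{\beta\nu}\,\big(\sqrt{\Phi'}+\sqrt{\Phi_0}\big)\ \le\ \sigma^T\Delta+\sqrt\beta\,\Phi'+C\sqrt\beta\,\nu .$$
The minimizer of (3) is at least as good as $(x,z)$, so
$$\sigma^T\Delta+\sqrt\beta\,\Phi'\le\sqrt\beta\,\Phi_0+\tfrac12\sum_{j\in J}\big(\min(x'_j,t_1)-\min(x_j,t_1)\big).$$
Combine the two inequalities. Use $\min(x'_i,t_1)\le x'_i$ and $x_i=0$ on $T$, and $\min(x_j,t_1)=t_1$ on $S\setminus E$. We obtain
$$\sum_{i\in J\cap T}x'_i+\sum_{j\in J\cap S}(t_1-x'_j)_+\ \le\ C\sqrt\beta\,\nu+t_1|J\cap E| .$$
Each wrong prediction contributes at least $t_1/2$ to the left side. Their number $k$ therefore satisfies
$$k\le C\sqrt\beta\,\nu/t_1+\nu/250\le\nu/100,$$
by the choice of $\beta$.

*The probability.* Given $\sigma$ as above, the guess and the reversals produce $S$ with probability
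$$2^{-(n-|J|)}(63/64)^{|J|-k}\,64^{-k}=2^{-n}(63/32)^{|J|}\,63^{-k}.$$
Put $\rho=|S|/n\ge1/3$. We have $|J|\ge\big(\frac{1+\rho}2-0.01\big)\nu$. The total probability is thus at least $\frac18\,2^{-n}e^{\gamma\nu}$, where
$$\gamma=0.677\Big(\frac{1+\rho}2-0.01\Big)-0.0415-0.51(1-\rho).$$
This expression increases with $\rho$ and exceeds $0.06$ at $\rho=1/3$. □

### Proof of Lemma 10

Here $\delta=\delta_0$, and we write $R$, $N$ and $p_j$ without the argument $\delta$. We show that $z'$ is small on most soft indices of $J$, and that it is not small on most of $J\cap T$.

*The sample on $T$.* Let $E=\{i\in T:z_i<t_2\}$. By Lemma 5, $|E|\le\beta n/40$. With probability at least $1/2$,
$$|J\cap T|\le2\nu,\qquad|J\cap E|\le\beta\nu/20,\qquad\|z_J\|^2\le C\nu .$$
Fix such a $\sigma_T$. In $\mathbb R^S$, let $\Pi$ be the orthogonal projector onto
$$\{a:\ (Na)_i=0\text{ for all }i\in J\cap T\},$$
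and put $\Pi'=I-\Pi$. Then $\Pi'$ has rank at most $2\nu$, and it does not depend on $\sigma_S$.

*The sample on $S$.* Let $D$ be the diagonal matrix with entries $1/p_j$ on $\Gamma$ and $0$ elsewhere, so that $\|D\|\le1/M$. Put
$$a=\Pi D\sigma,\qquad w=Ra=W\sigma,\qquad W=RD-R\Pi'D.$$
By Lemma 6(i),
$$\|RD\|_F^2=\sum_{j\in\Gamma}\frac{r_j}{\delta p_j^2}\le\frac n{\delta M},\qquad\|R\Pi'D\|_F^2\le\frac{2\nu}{\delta^2M^2}=\frac{2n}{\delta M^2}.$$
Hence $\|W\|_F^2\le6n/(\delta M)$.

The diagonal of $RD$ is the indicator vector $q$ of $\Gamma$. For $j\notin\Gamma$ we have $W_{jj}=0$. For $j\in\Gamma$,
$$(W_{jj}-1)^2\le\frac{\|Re_j\|^2\,\|\Pi'e_j\|^2}{p_j^2}\le\frac{\Pi'_{jj}}{\delta M}.$$
Therefore $\sum_j(W_{jj}-q_j)^2\le2n/M$. By Lemma 7, each of the quantities
$$\delta\|w\|^2,\qquad\|(w-q)_{J\cap S}\|^2,\qquad\|D\sigma\|^2,\qquad\delta^{-1}\|\Pi'D\sigma\|^2 \tag{8}$$
has expectation at most $14\nu/M$. So with probability at least $1/2$ over $\sigma_S$, all of them are at most $C\nu/M$, and also
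$$\Phi_0\le C\nu,\qquad|J|\le3\nu,\qquad|J\cap\Gamma|\ge0.9\,\beta\nu .$$

*Soft indices belong to $U$.* Assume these events and a correct guess in Step 1. The vector $v=Na$ vanishes on $J\cap T$, so $v^Tx'=0$ by (5). Identity (1) becomes
$$\sum_{j\in J\cap\Gamma}z'_j=(D\sigma)^T\Delta-(\Pi'D\sigma)^T\Delta-\delta w^T\Delta-(w-q)_{J\cap S}^Tz' .$$
The vector $D\sigma$ is supported on $\bar J$. By (6) and the bounds on (8), the right side is at most $C\sqrt{\nu/M}\,(\sqrt{\Phi'}+\sqrt{\Phi_0})$.

Comparing the minimizer of (4) with $(x,z)$ gives $\Phi'\le\Phi_0+m|J|\le Cm\nu$. Thus
$$|(J\cap\Gamma)\setminus U|\le\frac{2^m}{t_2}\,C\nu\sqrt{m/M}\le\beta\nu/10,$$
by the choice of $M$. It follows that $|U\cap S|\ge0.8\,\beta\nu$.

*Few indices of $T$ belong to $U$.* Let $k=|(U\cap T)\setminus E|$. Compare the minimizer of (4) with the midpoint of $(x',z')$ and $(x,z)$, which lies in $\mathcal P$. By convexity, passing to the midpoint increases $\Phi$ by at most $\Phi_0/2$. By (2), each term $\psi(z'_j)$ decreases by at most 1, and the $k$ terms just counted increase by at least $m-2$. Optimality gives
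$$(m-2)k\le\Phi_0/2+|J|\le C\nu .$$
Hence $k\le\beta\nu/20$ by the choice of $m$, and $|U\cap T|\le\beta\nu/10$.

*The probability.* Given $\sigma$ as above, the output is $S$ with probability at least
$$2^{-n}(3/2)^{0.8\beta\nu}\,2^{-0.1\beta\nu}\ge2^{-n}e^{\beta\nu/4}.$$
The required events for $\sigma$ have probability at least $1/4$. □

## 6. Initialization of the algorithm

It remains to reach Assumption (N).

*Proof of Theorem 1.* Choose powers of two $\xi$ and $\zeta$ independently and uniformly in $[2^{-\Lambda},2^{\Lambda+1}]$. Run the algorithm on the data
$$(\xi H/\zeta,\ \ h/\zeta,\ \ B,\ \ g/\xi).$$
If $x$ is a local minimizer of $(QP)$ with multiplier $z$, then $x/\xi$ is a local minimizer of the scaled problem, with multiplier $z/\zeta$ and the same support.

Let $x$ be $(K,\Lambda)$-strict. With probability $\Omega(\Lambda^{-2})$, the quadratic means of $x_S/\xi$ and $z_T/\zeta$ both lie in $[1/2,1]$. The vector $s=x/\xi+z/\zeta$ then satisfies $\sum s_j^2\le n$, and its geometric mean is at least $1/(2\chi)\ge1/(2K)$. So (N) holds, and Theorem 8 gives the probability bound.

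Different supports correspond to disjoint events, which gives the counting bound. This argument applies to real data as well. For rational data, a run consists of polynomially many random choices and at most one convex quadratic program of polynomial size. □

## 7. Numerical example

We bound from below the base that can appear in Theorem 1.

**Proposition 11.** *For every $k\ge1$ and $n=28k$, there is an instance of $(QP)$ with at least $80640^k>1.497^n$ strict local minimizers. They have distinct supports and are $(6,3)$-strict. There is also a quadratic form with at least this many strict local minimizers on the simplex in $n$ variables.*

*Proof.* Minimize $-\frac12\|x\|^2$ over the nonnegative $4\times7$ matrices with row sums 7 and column sums 4.

Choose one of the 16 trees on the four rows. Assign the seven columns bijectively to its three edges and four vertices.

- In the column of a vertex $i$, put 4 in row $i$.
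- In the column of an edge $\{i,i'\}$, put in row $i$ the number of vertices on the $i'$ side of the edge. Do the same with $i$ and $i'$ exchanged.

All other entries are zero. This gives $16\cdot7!=80640$ feasible matrices. Their supports are distinct spanning trees of $K_{4,7}$, so they are nondegenerate vertices of the polytope.

The multiplier is $z_{ij}=\alpha_i+\alpha'_j-x_{ij}$, where $\alpha_i+\alpha'_j=x_{ij}$ on the support. Up to permutations there are two cases, the path and the star. The values $\alpha_i+\alpha'_j$ are shown below, with the support in bold:

$$\begin{pmatrix}\mathbf3&4&3&\mathbf4&6&6&4\\ \mathbf1&\mathbf2&1&2&\mathbf4&4&2\\ 1&\mathbf2&\mathbf1&2&4&\mathbf4&2\\ 3&4&\mathbf3&4&6&6&\mathbf4\end{pmatrix},\qquad
\begin{pmatrix}\mathbf1&\mathbf1&\mathbf1&\mathbf4&2&2&2\\ \mathbf3&3&3&6&\mathbf4&4&4\\ 3&\mathbf3&3&6&4&\mathbf4&4\\ 3&3&\mathbf3&6&4&4&\mathbf4\end{pmatrix}.$$

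These are the matrices $x+z$, and their entries lie in $[1,6]$. So each of these vertices is a strict local minimizer and is $(6,3)$-strict. The same holds for their products in $k$ independent copies of the problem.

For the last assertion, keep the equation $\sum x_j=n$. Complete it to a basis of the equations, and replace the remaining equations by a quadratic penalty. At each of our vertices, the active constraints are independent, complementarity is strict, and the second-order sufficient condition holds. For a large penalty parameter, each vertex therefore has a strict local minimizer of the penalized function arbitrarily close to it [7]. On the simplex, every quadratic function agrees with a quadratic form. □

## 8. Conclusion

For each fixed bound on $\chi$, the local minimizers of a quadratic program occupy an exponentially small fraction of the $2^n$ supports, up to the factor $\Lambda^2$. They can be found in correspondingly less time. This applies to convex quadratic programs with a copositive equilibrium constraint, for which polynomial time is out of reach even when $\chi=1$.

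The result has two limitations. The constant from our proof is very small, with $1/c$ doubly exponential in a power of $K$. We also do not obtain a bound $(2-c)^n$ for all strictly complementary local minimizers without a restriction on $\chi$. A constant $c$ independent of $K$ would give such a bound, because products of copies of one instance keep $\chi$ and $\Lambda$ bounded. Whether such a constant exists is the main question left open.

## Annex

*Proof of Proposition 4.* The objective is coercive on the orthant, so global minimizers exist. Each satisfies $f(x)\le0$, which gives $\|x\|\le2\|h\|/\alpha$ and $\|z\|\le\|x\|+\|h\|$.

Fix $j$ and all coordinates of $h$ except $h_j$. The optimal value $\omega(h_j)$ is continuous and nondecreasing. It is at most the constant $\omega_0$ obtained by imposing $x_j=0$, and it tends to $-\infty$ as $h_j\to-\infty$. Minimizers remain bounded as $h_j\to+\infty$, so they eventually have $z_j>0$ and $x_j=0$. Hence
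$$h_j^*=\sup\{h_j:\omega(h_j)<\omega_0\}$$
is finite, and $\omega(h_j^*)=\omega_0$.

Suppose $h_j=h_j^*+t$ with $t>0$. A minimizer $x$ has $x_j=0$, since otherwise a slight decrease of $h_j$ would give a value below $\omega_0$. So $x$ is also a minimizer at $h_j^*$, and therefore $z_j\ge t$.

Suppose $h_j=h_j^*-t$ with $t>0$. Below the threshold, all minimizers have $x_j>0$ and $z_j=0$. Passing to the limit gives a minimizer $x^*$ at $h_j^*$ with $z_j^*=0$. Evaluating the objective at $x^*+te_j$, and using $H_{jj}\le1$, gives $\omega(h_j)\le\omega_0-t^2/2$. On the other hand, any minimizer $x$ at $h_j$ satisfies $\omega(h_j)\ge\omega_0-tx_j$. Thus $x_j\ge t/2$.

In both cases $s_j=x_j+z_j\ge|h_j-h_j^*|/2$. Since $h_j^*$ is independent of $h_j$,
$$\mathbb E\log_+\frac2{|h_j-h_j^*|}\le1+\log_+(4\phi).$$
By Markov's inequality, there is $K_1=K_1(\alpha,\phi,\varepsilon)$ such that, with probability at least $1-\varepsilon$, every global minimizer satisfies
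$$\sum_js_j^2\le K_1n,\qquad\sum_j\log_+(1/s_j)\le K_1n.$$
The weighted inequality of arithmetic and geometric means gives $\chi(x,z)\le\kappa(s)\le\sqrt{K_1}\,e^{K_1}$. Moreover, every $s_j$ lies between $e^{-K_1n}$ and $\sqrt{K_1n}$. A sufficiently large $K$ therefore has the stated property. □
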